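# GLOBAL STABILITY AND THE PERIOD DOUBLING BOUNDARY IN TWO CLASSES OF BUCK CONVERTERS AT HIGH SWITCHING FREQUENCY

Claude

*Autonomous unpublished manuscript*

***Abstract*— The harmonic balance condition of Fang and Abed locates the period doubling bifurcation of a buck converter. Its relation to global stability is studied here for a latched modulator in continuous conduction, with a sufficiently small switching period $T$. The first class treated consists of stable minimum phase loops of any order and relative degree one, with a globally convergent ideal relay limit and a ramp amplitude $O(T)$. If an explicit constant is positive, the period doubling boundary is exactly the boundary of global asymptotic stability. If it is negative, a period-two orbit can coexist with the stable nominal orbit. The second class consists of stable second-order loops without a zero. There a ramp of order $T^2$ prevents period doubling, but the amplitude above which global stability always holds is asymptotic to an explicit constant times $T^{4/3}$.**

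## I. INTRODUCTION

Fang and Abed (2012) showed by exact harmonic balance that period doubling in a buck converter occurs at $k=H(d)$. Here $k$ is the ratio of ramp amplitude to source voltage, $d$ is the switching phase, and $H$ is a series in the loop transfer function $G$. They also proposed a feedforward ramp that keeps $k$ away from these values. Closed forms for many compensators, and the relation to a sampled-data eigenvalue at $-1$, are given in (Fang, 2012a, 2012b; El Aroudi, 2012). These results are local. They leave open whether the nominal orbit is reached after start-up or a large disturbance, and coexisting attractors have been observed numerically (Banerjee, 1997).

Sufficient conditions for global stability have been derived by absolute stability and matrix inequality methods (Gelig and Churilov, 1998; Almér *et al.*, 2003; Churilov, 2006). Averaging theorems (Teel *et al.*, 2004; Iannelli *et al.*, 2006) treat a ramp of fixed amplitude as $T\to0$, whereas $H(d)$ tends to zero with $T$.

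In this work, the boundary of global stability is determined for two classes of loops, for all sufficiently small $T$ and with duty cycle saturation included.

1. Let $G(s)\sim\beta/s$ be stable and minimum phase, with a globally convergent relay limit, and let $k=O(T)$. If a constant $\gamma$ computed from $G$ is positive, then $k\ge H(d)$ is *necessary and sufficient for global asymptotic stability*. It therefore excludes subharmonics of every period, as well as chaos. The sign condition cannot be dropped.
2. Let $G(s)=\beta/(s^2+as+b)$ with $\beta,a,b>0$. The ramp above which global stability always holds is asymptotic to $\Gamma(d)T^{4/3}$, with $\Gamma$ explicit. Its ratio to $H(d)$ tends to infinity.

For comparison, the criterion of Churilov (2006), which is not restricted to small $T$, requires $k>\beta T$ in the first class. This is more than twice the threshold found here. In the second class it requires $k+\mathrm{Re}\,G(j\omega)>0$ at all frequencies, so $k$ cannot tend to zero.

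The proofs adapt several standard ideas. These are the flip normal form and the subharmonic Melnikov method (Guckenheimer and Holmes, 1983), the modified energies of numerical integrators (Hairer *et al.*, 2006), and comparison with a differential inclusion (Teel *et al.*, 2004).

Section II sets up the model. Sections III and IV treat the two classes. Section V draws the consequences for feedforward control, Section VI gives circuit examples, and Section VII concludes.

## II. DYNAMIC MODEL

### A. Switching Rule

Continuous conduction is assumed at all times, as with a synchronous rectifier. After all signals are divided by the source voltage $V_s$, the converter is

$$\dot z=Az+Bu+B_0,\qquad y=Cz+y_0,\qquad G(s)=C(sI-A)^{-1}B,$$

with a minimal realization. The ramp is $h(t)=k_l+k\,(t/T \bmod 1)$, where $k\ge0$. In each clock period, $u=0$ until the first instant at which $y\le h$, and $u=1$ from then until the next clock. For leading-edge modulation $u=v_{\rm d}/V_s$, where $v_{\rm d}$ is the diode voltage. For trailing-edge modulation $u=1-v_{\rm d}/V_s$.

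Let $0<d<1$ and $D=1-d$. The *period-one mode with phase $d$* is the $T$-periodic solution $z^*$ that switches at $t=dT$. The reference is understood to be set so that $y^*(dT)=h(dT)$. "Globally stable" means Lyapunov stable and attracting every solution.

The letters $K$ and $c$ denote positive constants independent of $T$, which may change from line to line. A superscript $+$ denotes the value one period later, and $\Delta x=x^+-x$.

### B. Exact Sampled-Data Map

The derivative $\dot z^*$ solves the homogeneous equation between switchings. It jumps by $B$ at $dT$ and by $-B$ at $T$, and it has zero mean. Hence

$$f:=\dot z^*(dT^-)=\phi(AT)B,\qquad \phi(s)=\frac{e^{ds}-e^s}{e^s-1}=-D-\tfrac12dDs+O(s^2).$$

Put $\xi=e^{AdT}(z(nT)-z^*(0))$. Up to the switching instant, the value of $h-y$ at time $(n+d+\delta)T$ is

$$m(\delta)-Ce^{AT\delta}\xi,\qquad m(\delta)=k\delta-T\int_0^\delta Ce^{ATt}f\,dt. \tag{1}$$

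The switching offset $\delta$ is the first point of $[-d,D]$ where (1) is nonnegative, or $D$ if there is none. Then

$$\xi^+=e^{AT}\Big(\xi-T\int_0^{\delta}e^{-ATt}B\,dt\Big). \tag{2}$$

In all cases below $m$ is increasing, so $\xi=0$ is indeed a fixed point. Saturation is described by

$$S(x)=\max(-d,\min(x,D)).$$

The points $-d$ and $D$ are called the *corners*.

### C. Harmonic Balance Condition

With $\omega_s=2\pi/T$, the function of Fang and Abed is

$$H(d)=2\,\mathrm{Re}\sum_{n\ge1}\Big[(1-e^{2\pi jnd})G(jn\omega_s)-G\big(j(n-\tfrac12)\omega_s\big)\Big].$$

The periodic and antiperiodic Fourier series of $e^{st}$ on $(0,1)$ give, with symmetric summation,

$$\sum_{n\ne0}\frac{1-e^{2\pi jnd}}{2\pi jn-s}-\sum_n\frac1{\pi j(2n-1)-s}=\phi(s)+\frac{e^s}{1+e^s}.$$

Therefore

$$\begin{aligned}H(d)&=TCf+TC(I+e^{AT})^{-1}e^{AT}B\\&=(d-\tfrac12)CB\,T+\tfrac14(d^2+D^2)CAB\,T^2+O(T^3).\end{aligned} \tag{3}$$

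The Jacobian of (2) at zero is $M=e^{AT}(I-TBC/m'(0))$, where $m'(0)=k-TCf$. The rank-one determinant formula yields the known relation

$$\det(I+M)=\det(I+e^{AT})\,\frac{k-H(d)}{m'(0)}. \tag{4}$$

## III. LOOPS OF RELATIVE DEGREE ONE

### A. Condition for Global Stability

Fix a compact set $J\subset(0,1)$. Two assumptions are made.

**(A1)** $G(s)=\beta/s+O(s^{-2})$ as $s\to\infty$, with $\beta>0$. All zeros of $G$ have negative real part.

**(A2)** $A$ is Hurwitz. For each $d\in J$, every solution of the ideal relay system

$$\dot\zeta=A\zeta+B(u-D),\qquad u=\begin{cases}0,&C\zeta>0,\\ \text{any value in }[0,1],&C\zeta=0,\\ 1,&C\zeta<0\end{cases} \tag{5}$$

tends to zero.

Neither assumption involves $T$ or the ramp. Both are verified for standard circuits in Section VI. Define

$$Z(s)=\frac{\beta}{G(s)}-s,\qquad \gamma=Z(0)-Z(\infty).$$

**Theorem 1.** *Assume (A1) and (A2), and fix $\bar k>0$. There are $T_0,K_0>0$ such that (a) and (b) hold for all $T<T_0$, $d\in J$ and $0\le k\le\bar kT$.*

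*(a) If $\gamma>0$, the period-one mode is globally stable if and only if $k\ge H(d)$.*

*(b) For any $\gamma$, the mode is unstable if $k<H(d)$, locally exponentially stable if $k>H(d)$, and globally stable if $k\ge H(d)+K_0T^2$.*

*(c) Let $\gamma<0$, and fix $d>1/2$ and $0<\delta_0<D$. For every sufficiently small $T$ there is a ramp*

$$k=H(d)+\tfrac12\beta|\gamma|\delta_0^2T^2+O(T^3)$$

*at which the locally stable mode coexists with a period-two orbit.*

For the proof, choose coordinates in which

$$C=e_1^\top,\qquad B=\beta e_1,\qquad A=\begin{pmatrix}\alpha&-q^\top\\ r&F\end{pmatrix}.$$

Then $Z(s)=-\alpha+q^\top(sI-F)^{-1}r$, the matrix $F$ is Hurwitz, and $\gamma=-q^\top F^{-1}r$. Let $F^\top Q+QF=-I$ and $|\eta|_Q^2=\eta^\top Q\eta$.

### B. Reduction to a Bounded Set

**Lemma 1.** *There is $K$ such that every solution eventually satisfies $|\xi|\le KT$.*

*Proof.* Let $\bar z$ be the mean of $z^*$ and put $\zeta=z-\bar z=(\zeta_1,\zeta_2)$. Then $\zeta$ obeys the differential equation in (5). Since $z^*-\bar z=O(T)$ and $k=O(T)$, one has $h-y=-\zeta_1+O(T)$. On a bounded set, $\zeta_1$ varies by $O(T)$ in one period. On such a set, therefore,

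$$u=0\ \text{ if }\zeta_1>KT,\qquad u=1\ \text{ if }\zeta_1<-KT. \tag{6}$$

Let $\Omega=\{|\zeta_1|\le c_1,\ |\zeta_2|_Q\le c_2\}$. Choose $c_2$, and then $c_1$, so small that $|\alpha\zeta_1-q^\top\zeta_2|\le\frac12\beta\min(d,D)$ on $\Omega$ and $|\zeta_2|_Q$ decreases on the face $|\zeta_2|_Q=c_2$. By (6), $|\zeta_1|$ decreases at a fixed rate in $\Omega$ whenever it exceeds $KT$. Thus $\Omega$ is forward invariant, and solutions in it eventually satisfy $|\zeta_1|\le KT$. Since $F$ is Hurwitz, they also eventually satisfy $|\zeta_2|\le KT$.

It remains to show that $\Omega$ is reached. Since $A$ is Hurwitz, all solutions eventually stay in one fixed ball. Suppose that, for a sequence $T\to0$, there are solutions that stay in this ball and avoid $\Omega$. Along a subsequence, $d$ converges, the solutions converge locally uniformly, and the inputs converge weakly. By (6) the limit solves (5). It avoids the interior of $\Omega$, contrary to (A2). ∎

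### C. Normal Form

Write $\xi=\beta T(p,\eta)$. By Lemma 1, it suffices to work on a fixed ball in $(p,\eta)$. The number

$$\sigma=\frac{m'(0)}{\beta T}=\frac{k}{\beta T}+D+O(T)$$

ranges over a compact subset of $(0,\infty)$. Setting (1) equal to zero gives

$$\sigma\delta+\tfrac12T\alpha D\delta^2=p+T\delta(\alpha p-q^\top\eta)+O(T^2).$$

On a large fixed interval, (1) is increasing in $\delta$ and has the unique root

$$\hat\delta=p/\sigma+T(\alpha_1p^2-\sigma^{-2}p\,q^\top\eta)+T^2O_2 .$$

Here $\alpha_1$ is a coefficient whose value is not needed. The symbol $O_2$ denotes a smooth function of all variables and parameters that vanishes to second order at $(p,\eta)=0$. The actual offset is $\delta=S(\hat\delta)$.

Call (2), with $\hat\delta$ in place of $\delta$, the *smooth map*. Since

$$\int_0^\delta e^{-ATt}e_1\,dt=\delta e_1-\tfrac12T\delta^2(\alpha,r)+O(T^2\delta^3),$$

the smooth map has the form

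$$\binom{p}{\eta}^{+}=M\binom p\eta+T\binom{\alpha_2p^2+\sigma^{-2}p\,q^\top\eta}{\frac12\sigma^{-2}rp^2}+T^2O_2,$$

where $M=e^{AT}\mathrm{diag}(1-1/\sigma,I)$.

The two blocks of $M$ have separated spectra at $T=0$. A smooth linear change of coordinates $I+O(T)$ therefore brings $M$ to $\mathrm{diag}(\lambda,I+TF+O(T^2))$, with $\lambda=1-1/\sigma+O(T)$. It preserves the form of the nonlinear terms. By (4),

$$1+\lambda=(2+O(T))\frac{k-H(d)}{\beta T\sigma}. \tag{7}$$

The other eigenvalues lie inside the unit circle, and $\lambda<1$. This proves the local statements in (b) and the necessity in (a).

Now let $|\sigma-\frac12|\le\nu$, with $\nu$ small. Let $T\alpha_3$ be the exact coefficient of $p^2$ in $p^+$. Replacing the coordinate $p$ by $p+T\alpha_3p^2/(\lambda-\lambda^2)$ removes this term. For small $T$ the change is invertible on any fixed ball, and the smooth map becomes

$$\begin{aligned}p^+&=(\lambda+T\sigma^{-2}q^\top\eta)p+T^2O(|p|^3+|p||\eta|+|\eta|^2),\\ \eta^+&=\eta+T(F\eta+\tfrac12\sigma^{-2}rp^2)+T^2O(p^2+|\eta|).\end{aligned} \tag{8}$$

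### D. Lyapunov Function

Suppose $k\ge H(d)$, so that $\lambda\ge-1$. Consider first $|\sigma-\frac12|\le\nu$. In the coordinates of (8), define

$$V=p^2e^{g^\top\eta}+c_0|\eta|_Q^2,\qquad g^\top=-2\lambda^{-1}\sigma^{-2}q^\top F^{-1}.$$

This choice of $g$ cancels the terms $Tp^2\eta$ in the increment of the first summand. Since $g^\top r=2\gamma/(\lambda\sigma^2)$, Eqn. (8) gives

$$\Delta(p^2e^{g^\top\eta})=e^{g^\top\eta}\big[-(1-\lambda^2)p^2+T\lambda\gamma\sigma^{-4}p^4\big]+T^2O(p^4+|\eta|^2),$$

$$\Delta|\eta|_Q^2\le-\tfrac12T|\eta|^2+KTp^4 .$$

If $\gamma>0$, the bracket is at most $-cTp^4$, because $-1\le\lambda\le-c$. For any $\gamma$, the same bound holds when $k\ge H(d)+K_0T^2$ with $K_0$ large. Indeed, (7) then gives $1-\lambda^2\ge cK_0T$, and $p$ is bounded. In either case, a small fixed $c_0$ and then a small $T$ give

$$\Delta V\le-cT(p^4+|\eta|^2) \tag{9}$$

for the smooth map.

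Next, saturation is shown to lower $V^+$. Put $\chi=\hat\delta-\delta$. By (2), the true image differs from the smooth image $(p^+,\eta^+)$ by $\chi(e_1+O(T))$. This remains true in the new coordinates, whose derivative is $I+O(T)$. Also $2p^+=-\hat\delta+O(\nu+T)$. Hence

$$\begin{aligned}V_{\rm true}^+-V_{\rm smooth}^+&=e^{g^\top\eta^+}\chi(2p^++\chi)+O(T|\chi|)\\&=-e^{g^\top\eta^+}\chi\delta+O((\nu+T)|\chi|).\end{aligned}$$

Since $\chi\delta\ge|\chi|\min(d,D)$, this is nonpositive for small $\nu$ and $T$. Thus (9) holds for the true map.

With $\nu$ now fixed, the case $\sigma<\frac12-\nu$ is excluded by $\lambda\ge-1$. If $\sigma>\frac12+\nu$, then $|p-S(p/\sigma)|\le(1-c)|p|$ on the ball. In the original coordinates $(p,\eta)$, the true map then satisfies

$$|p^+|\le(1-c)|p|+KT(|p|+|\eta|_Q),\qquad |\eta^+|_Q\le(1-cT)|\eta|_Q+KT|p|.$$

So $|p|+(2K/c)|\eta|_Q$ decreases geometrically.

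In every case there is a strict Lyapunov function on a ball in which all solutions eventually remain. This completes the proof of (a) and (b).

### E. Period-Two Mode

For (c), choose $\sigma$ so that $\lambda=-1+T\mu$, and start (8) at $(p_0,\eta)$ with $p_0=\delta_0/2$. The equations for a return after two steps, divided by $T$, are smooth in $(\mu,\eta,T)$. At $T=0$ they reduce to

$$\mu+4q^\top\eta=0,\qquad F\eta+2rp_0^2=0 .$$

This linear system is nonsingular. The implicit function theorem gives a solution with $\mu=-2\gamma\delta_0^2+O(T)>0$.

The offsets of this orbit are $\pm\delta_0+O(T)$, so no saturation occurs. The ramp $k=\beta T(d-\frac12)+O(T^2)$ is positive, and (7) gives its stated value. Theorem 1 is proved. ∎

Assumption (A2) was used only to reach $\Omega$. Under (A1) alone, for instance with integral control, (a) and (b) hold with attraction from a neighborhood whose size is independent of $T$.

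## IV. SECOND-ORDER LOOPS WITHOUT A ZERO

### A. Condition for Global Stability

Let $G(s)=\beta/(s^2+as+b)$ with $\beta,a,b>0$. The threshold is expressed through the oscillator

$$\ddot x=-S(x),\qquad E=\tfrac12\dot x^2+U(x),\qquad U(x)=\int_0^xS. \tag{10}$$

Put $\ell_1=D$, $\ell_2=d$ and $w_i(E)=\sqrt{\max(2E-\ell_i^2,0)}$. Thus $w_i$ is the speed at the corresponding corner, if that corner is reached. The orbit of energy $E$ consists of circular and parabolic arcs. Its period $\Pi$ and its action $\mathcal I=\oint\dot x^2dt$ are

$$\Pi(E)=2\pi+2\sum_{i=1}^2\Big(\frac{w_i}{\ell_i}-\arctan\frac{w_i}{\ell_i}\Big),$$

$$\mathcal I(E)=2\pi E+\sum_{i=1}^2\Big(\ell_iw_i+\frac{2w_i^3}{3\ell_i}-2E\arctan\frac{w_i}{\ell_i}\Big).$$

Define

$$\kappa(d)=\max_{E>0}\frac{w_1^2+w_2^2}{8\,\mathcal I(E)},\qquad \Gamma(d)=\beta\Big(\frac{\kappa(d)}a\Big)^{2/3}. \tag{11}$$

The maximum exists because the ratio vanishes for small $E$ and tends to zero as $E\to\infty$.

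**Theorem 2.** *Let $G(s)=\beta/(s^2+as+b)$ with $\beta,a,b>0$.*

*(a) Let $J\subset(0,1)$ be compact and $\Gamma_1>\sup_J\Gamma$. For all sufficiently small $T$, the period-one mode is globally stable for every $d\in J$ and every $k\ge\Gamma_1T^{4/3}$.*

*(b) Let $0<d<1$ and $0<\Gamma_0<\Gamma(d)$. For every sufficiently small $T$ there is a ramp $k=\Gamma_0T^{4/3}+O(T^{5/3})$ at which the mode is locally exponentially stable and coexists with a periodic orbit. The least period of this orbit is of order $T^{-1/3}$ clock periods.*

Let $k_g$ be the infimum of the numbers above which every ramp gives global stability. By Theorem 2 and (3),

$$k_g\sim\Gamma(d)\,T^{4/3},\qquad H(d)\sim\tfrac14\beta(d^2+D^2)\,T^2\qquad(T\to0). \tag{12}$$

### B. Energy Balance

Throughout the proof $k\ge cT^{4/3}$. Define $\varepsilon>0$ by

$$\varepsilon^{-2}=\frac{m'(0)}{\beta T^2}=\frac k{\beta T^2}+O(1),$$

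so that $\varepsilon^3\le KT$. Put

$$x=\frac{\varepsilon^2C\xi}{\beta T^2},\quad v=\frac{\varepsilon CA\xi}{\beta T},\quad \omega=\frac T\varepsilon,\quad \rho^2=v^2+b\omega^2x^2+2U(x).$$

Since $S^2\le2U$, the quantities $v$, $\omega x$ and $S(x)$ are $O(\rho)$. The estimates of this subsection hold on the whole state space.

With time measured in clock periods, the free motion is $x'=\varepsilon v$, $v'=-T(av+b\omega x)$. The vector $TB$ has coordinates $(0,\varepsilon)$, and

$$m(\delta)/m'(0)=\delta+\tfrac12\varepsilon^2(D+O(T))\delta^2.$$

For the actual offset $\delta$, define

$$X=\delta-\frac{m(\delta)-Ce^{AT\delta}\xi}{m'(0)}.$$

The switching rule gives $X=\delta$ if $-d<\delta<D$. It gives $X\le-d$ if $\delta=-d$, and $X\ge D$ if $\delta=D$. So $\delta=S(X)$ in all cases. Since $X=x+O(\varepsilon\rho+\varepsilon^2\delta^2)$, it follows that $\delta=O(\rho)$, and then

$$X=x+\varepsilon v\delta-\tfrac12\varepsilon^2D\delta^2+O(\varepsilon T\rho). \tag{13}$$

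With $\hat v=v-\varepsilon\delta$, the map (2) reads

$$\begin{aligned}\Delta x&=\varepsilon\hat v+\tfrac12\varepsilon^2\delta^2+O(\varepsilon T\rho),\\ v^+&=\hat v-T(av+b\omega x)+O(T(\varepsilon+T)\rho).\end{aligned} \tag{14}$$

In particular $\rho^+\le K\rho$. Put $\bar\delta=(\delta+\delta^+)/2$. Subtracting (13) at two successive steps gives

$$\Delta X=\varepsilon\hat v+\varepsilon\hat v\,\Delta\delta-\tfrac12\varepsilon^2\delta^2-\varepsilon^2D\bar\delta\,\Delta\delta+O(\varepsilon T\rho). \tag{15}$$

Thus $|\Delta\delta|\le|\Delta X|\le K\varepsilon\rho$.

Let $\tau=\Delta U(X)-\bar\delta\,\Delta X$. This is the error of the trapezoidal rule for $S$ between $X$ and $X^+$. It satisfies $|\tau|\le K\varepsilon^2\rho^2$, and it vanishes unless a corner lies strictly between $X$ and $X^+$. If exactly one corner does, at a fraction $\vartheta$ of the step, then

$$\tau=\pm\tfrac12\vartheta(1-\vartheta)(\Delta X)^2 . \tag{16}$$

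The sign is $+$ on leaving $[-d,D]$ and $-$ on entering it.

**Lemma 2.** *The function*

$$\mathcal E=\tfrac12v^2+\tfrac12b\omega^2x^2+U(X)-\tfrac12\varepsilon v(\delta+\delta^2)+\tfrac{1+4D}{12}\varepsilon^2\delta^3$$

*satisfies $\mathcal E=\frac12\rho^2(1+O(\varepsilon))$ and*

$$\Delta\mathcal E=\tau-aTv^2+O\big((\varepsilon^4+\varepsilon T+T^2)\rho^2\big). \tag{17}$$

*Proof.* The first claim follows from (13). Write $\equiv$ for equality up to the error in (17). By (14) and (15),

$$\begin{aligned}
\Delta\big(\tfrac12v^2+\tfrac12b\omega^2x^2-\tfrac12\varepsilon v\delta\big)&\equiv-\varepsilon\hat v\bar\delta-aTv^2,\\
\Delta U(X)&\equiv\tau+\varepsilon\hat v\bar\delta+\varepsilon\hat v\bar\delta\,\Delta\delta-\tfrac12\varepsilon^2\delta^2\bar\delta-\varepsilon^2D\bar\delta^2\Delta\delta,\\
\Delta\big(-\tfrac12\varepsilon v\delta^2\big)&\equiv-\varepsilon\hat v\bar\delta\,\Delta\delta+\tfrac12\varepsilon^2\delta^3 .
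\end{aligned}$$

The sum is $\tau-aTv^2-\varepsilon^2(\frac14\delta^2+D\bar\delta^2)\Delta\delta$. The increment of the cubic term of $\mathcal E$ cancels the last term, up to $O(\varepsilon^2(\Delta\delta)^2)=O(\varepsilon^4\rho^2)$. ∎

The error in (17) is $o(T)\rho^2$. To this accuracy, the modulator supplies energy only at steps where the duty cycle enters saturation.

**Lemma 3.** *For a small fixed $c_0>0$, the function $W=\mathcal E+c_0\omega xv$ satisfies*

$$c\rho^2\le W\le K\rho^2,\qquad \Delta W\le\tau-cT\rho^2. \tag{18}$$

*Proof.* The bounds on $W$ follow from Lemma 2. By (14),

$$\Delta(\omega xv)=T\big[v^2-x\delta-\omega x(av+b\omega x)\big]+o(T)\rho^2 .$$

Convexity gives $X\delta\ge U(X)\ge U(x)+S(x)(X-x)$. Hence

$$x\delta\ge U(x)-(X-x)^2\ge U(x)-K\varepsilon^2\rho^2.$$

Adding (17) yields

$$\Delta W\le\tau-T\big[(a-c_0)v^2+c_0a\omega xv+c_0b\omega^2x^2+c_0U(x)\big]+o(T)\rho^2 .$$

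For small $c_0$ the bracket is at least $c\rho^2$. ∎

### C. Global Stability

Near the origin $\tau=0$. By (18), there is a fixed $\rho_0>0$ such that every solution reaching $\rho\le\rho_0$ converges exponentially. This also proves the local statement in Theorem 2(b).

If $\varepsilon^2\le cT$ with $c$ small enough, (18) and the bound on $\tau$ prove global stability at once. It may therefore be assumed that $T\le K\varepsilon^2$, so that $\omega\le K\varepsilon$. The hypothesis of (a) gives

$$aT/\varepsilon^3\ge\kappa_1\quad\text{for a fixed }\kappa_1>\sup\nolimits_J\kappa. \tag{19}$$

*Large amplitudes.* Fix $\rho_1\ge2$, and consider a step with $\tau\ne0$ and $\rho=\bar\rho\ge\rho_1$. There $x$ is within $K\varepsilon\bar\rho$ of a corner, so $|v|\ge\bar\rho/2$. Follow the solution for $N=\lfloor\rho_1/(8\varepsilon)\rfloor$ steps.

During these steps $W$ grows by at most the factor $(1+K\varepsilon^2)^N=1+o(1)$, so $\rho\le K\bar\rho$. By (14), $v$ changes by at most $N(\varepsilon+KT\bar\rho)\le\bar\rho/4$. Hence $x$ moves monotonically, by at least $\varepsilon\bar\rho/8$ per step. It is within $K\varepsilon\bar\rho$ of a corner for only a bounded number of steps, and this bound is independent of $\rho_1$.

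Over the $N$ steps, $W$ is therefore multiplied by at most $\exp(K\varepsilon^2-cTN)$. Since $TN\ge c\rho_1\varepsilon^2$, this factor is at most $e^{-\varepsilon^2}$ if $\rho_1$ is chosen large. Every step with $\tau=0$ multiplies $W$ by at most $1-cT$. Thus every solution reaches $\rho<\rho_1$.

*Intermediate amplitudes.* For bounded $\rho$, Eqn. (14) becomes

$$\Delta x=\varepsilon v+O(\varepsilon^2),\qquad \Delta v=-\varepsilon S(x)+O(\varepsilon^2).$$

By Gronwall's inequality, solutions follow (10), in the slow time $n\varepsilon$, with error $O(\varepsilon)$ on bounded intervals. Consider one revolution between successive upward zero crossings of $x$, starting with $\rho_0/2\le\rho\le2\rho_1$ and energy $E$.

By (15) and $|\Delta\delta|\le|\Delta X|$, the sign of $\Delta X$ is that of a quantity $\hat v-\frac12\varepsilon\delta^2+O(\varepsilon^2)$. This quantity equals $v+O(\varepsilon)$, and its increments are $-\varepsilon\delta+O(\varepsilon^2)$. Near a turning point $\delta$ is bounded away from zero, so $\Delta X$ changes sign exactly once there. Consequently each corner is crossed outward at most once per revolution, even if the orbit grazes it.

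At an outward crossing $v^2=w_i^2+o(1)$, so (16) gives $\tau\le\frac18\varepsilon^2(w_i^2+o(1))$. At all other steps $\tau\le0$. By (17), the change of $\mathcal E$ over the revolution is at most

$$\tfrac18\varepsilon^2\big(w_1^2+w_2^2+o(1)\big)-\frac{aT}\varepsilon\big(\mathcal I(E)+o(1)\big).$$

By (11) and (19), this is at most $-c\varepsilon^2$, uniformly in $E$ and $d$. The solution therefore reaches $\rho\le\rho_0$ after finitely many revolutions. This proves Theorem 2(a).

### D. Subharmonic Modes

Put $\kappa_0=a(\Gamma_0/\beta)^{3/2}<\kappa(d)$. By (11), there is an open interval of energies, avoiding the values $\ell_i^2/2$, on which

$$\tfrac18(w_1^2+w_2^2)>\kappa_0\mathcal I(E). \tag{20}$$

On this interval $\Pi'(E)>0$.

*Choice of energy and ramp.* The corner crossings divide the orbit of (10) into two or four arcs. A saturated arc lasts $2w_i/\ell_i$. If only corner $i$ is reached, the other arc lasts $2\pi-2\arctan(w_i/\ell_i)$. If both are reached, each unsaturated arc lasts $\pi-\sum_i\arctan(w_i/\ell_i)$.

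The distinct functions of $E$ in this list are linearly independent. If there are two, both are positive, and one increases while the other decreases. If there are three, then $d\ne\frac12$, and differentiating a linear relation gives an identity

$$\frac{2Ec_1-c_3\ell_1}{w_1}+\frac{2Ec_2-c_3\ell_2}{w_2}=0 .$$

Since $w_1/w_2$ is not a rational function of $E$, all $c_i$ vanish.

These functions are analytic, so each nontrivial integer combination has only countably many zeros. Fix $E_0$ in the interval at which their values are rationally independent.

Kronecker's theorem states that a linear flow on a torus with rationally independent frequencies visits each nonempty open set at a set of times with bounded gaps. Fix a small $\nu>0$. For every small $T$, one can therefore choose

$$1/\varepsilon=(\kappa_0/aT)^{1/3}+O(1) \tag{21}$$

so that every arc duration at $E_0$, divided by $\varepsilon$, equals $\frac12+O(\nu)$ modulo $1$. The number of arcs is even. A further change of $O(\nu)$ in $1/\varepsilon$ thus makes $P=\Pi(E_0)/\varepsilon$ an integer. By (21), $aT=(\kappa_0+o(1))\varepsilon^3$, and the corresponding ramp is $k=\Gamma_0T^{4/3}+O(T^{5/3})$.

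*Timing of the crossings.* Start from $(x_0,v_0)=\sqrt{2E}\,(\theta\varepsilon,1)$, with $|E-E_0|\le\nu\varepsilon$ and $0\le\theta\le2$. Put $\tilde v=v+\frac12\varepsilon(\delta^2-\delta)$.

If $x$ is farther than $K\varepsilon$ from the corners, then (13) and (15) give $\delta=S+\varepsilon vSS'+O(\varepsilon^2)$ and $\Delta\delta=\varepsilon vS'+O(\varepsilon^2)$, with $S$ and $S'$ evaluated at $x$. Substitution in (14) gives

$$\Delta x=\varepsilon\tilde v-\tfrac12\varepsilon^2S+O(\varepsilon^3),\qquad \Delta\tilde v=-\varepsilon S-\tfrac12\varepsilon^2S'\tilde v+O(\varepsilon^3).$$

This agrees with the time-$\varepsilon$ flow of (10) up to $O(\varepsilon^3)$. On the remaining steps the discrepancy is $O(\varepsilon^2)$. Their number is bounded, because the corners are crossed transversally. Let $x_E$ be the solution of (10) starting from $(0,\sqrt{2E})$. Gronwall's inequality gives

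$$x_n=x_E((n+\theta)\varepsilon)+O(\varepsilon^2),\qquad 0\le n\le P. \tag{22}$$

In particular,

$$x_P-x_0=-\sqrt{2E_0}\,\Pi'(E_0)(E-E_0)+O(\varepsilon^2). \tag{23}$$

Suppose $x_E$ crosses the corner $\ell\in\{-d,D\}$ at time $t_j$. For steps within a bounded distance of $t_j/\varepsilon$, Eqns. (13) and (22) give

$$X_n=\ell+\varepsilon\,\dot x_E(t_j)\,(n+\theta+\ell-t_j/\varepsilon)+O(\varepsilon^2).$$

The two corners are congruent modulo $1$. The fraction in (16) is therefore

$$\vartheta_j=t_j/\varepsilon-\theta+d+O(\varepsilon)\pmod 1 .$$

Outward and inward crossings alternate, and successive $\vartheta_j$ differ by $\frac12+O(\nu)$. Choose $\theta_0\in[0,1)$ so that $t_1(E_0)/\varepsilon-\theta_0+d$ is an integer. At $\theta=\theta_0$, the outward fractions are $O(\nu)$ and the inward fractions are $\frac12+O(\nu)$, modulo $1$. At $\theta=\theta_0+\frac12$ the roles are exchanged. Summing (17) gives

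$$\frac{\mathcal E_P-\mathcal E_0}{\varepsilon^2}=\mp\tfrac18(w_1^2+w_2^2)-\kappa_0\mathcal I(E_0)+O(\nu)+o(1), \tag{24}$$

with the upper sign at $\theta_0$ and the lower sign at $\theta_0+\frac12$.

*Closing the orbit.* For bounded $\rho$, the function (1) is strictly increasing in $\delta$. The map and $\mathcal E$ are thus continuous there. Consider the rectangle

$$|E-E_0|\le\nu\varepsilon,\qquad \theta_0\le\theta\le\theta_0+\tfrac12,$$

with $\nu$ small and then $T$ small. By (23), $x_P-x_0$ has opposite signs on the two $E$-faces. By (20) and (24), $\mathcal E_P-\mathcal E_0$ has opposite signs on the two $\theta$-faces. By the Poincaré–Miranda theorem, two continuous functions with these sign properties have a common zero.

Near $(x,v)=(0,\sqrt{2E_0})$ one has $\partial\mathcal E/\partial v=v+O(\varepsilon)>0$. Hence $x_P=x_0$ and $\mathcal E_P=\mathcal E_0$ imply $v_P=v_0$. The orbit closes after one revolution, and its least period $P$ is of order $T^{-1/3}$. Theorem 2 is proved. ∎

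## V. FEEDFORWARD CONTROL

In the scheme of Fang and Abed (2012), the ramp endpoints are $k_lV_s$ and $k_hV_s$. Then $k=k_h-k_l$ is independent of the source voltage, which enters (1) and (2) only through $d$. Suppose that $d$ stays in a fixed compact set $J\subset(0,1)$ over the operating range, and that $T$ is sufficiently small.

Under the hypotheses of Theorem 1(a), the converter is globally stable throughout the range if and only if $k_h-k_l\ge H(d)$ for every phase that occurs. No additional margin is needed for start-up or large disturbances.

For the loops of Theorem 2, the choice $k_h-k_l\ge\Gamma_1T^{4/3}$ gives global stability throughout the range. No rule of the form $k_h-k_l>K\max_d H(d)$, with $K$ independent of $T$, excludes subharmonics for all small $T$.

## VI. ILLUSTRATIVE EXAMPLES

Consider first

$$G(s)=\frac{\beta(s+s_0)}{s^2+as+b},\qquad \beta,s_0,a,b>0. \tag{25}$$

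Assumption (A1) holds, and polynomial division gives $\gamma=(s_0^2-as_0+b)/s_0$.

Assumption (A2) follows from a Lyapunov function of Popov type. Write (5) as $\ddot\varphi+a\dot\varphi+b\varphi=u-D$, with switching variable $Y=\dot\varphi+s_0\varphi$. Put $\Psi=\max(DY,-dY)$ and $\theta=s_0/b$. Almost everywhere,

$$(u-D)(Y+\theta\dot Y)=-\Psi-\theta\dot\Psi,\qquad Y+\theta\dot Y=\theta(\ddot\varphi+b\varphi)+(1+\theta s_0)\dot\varphi .$$

Multiplying out gives

$$\frac{d}{dt}\Big[\tfrac12(1+\theta s_0+\theta a)(\dot\varphi^2+b\varphi^2)+\theta\Psi\Big]\le-\Psi-a\dot\varphi^2 .$$

The right side is negative definite. So (A2) holds for every $d\in(0,1)$.

In the examples, $L$, $C$, $R$ and $R_c$ denote the inductance, capacitance, load and capacitor series resistance. They are held fixed as $T\to0$.

**Example 1** Under current mode control with an open voltage loop and sensing gain $R_s$, one has $G=R_s/(Ls+Z_o(s))$. Here $Z_o$ is the impedance of the load in parallel with the capacitor branch. This is of the form (25), and

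$$\gamma=\frac{Z_o(0)-Z_o(\infty)}{L}=\frac{R^2}{L(R+R_c)}>0.$$

By Theorem 1(a), for small $T$ and $k=O(T)$, the converter is globally stable exactly when $k\ge H(d)$.

**Example 2** Under proportional voltage mode control with gain $g_1>0$ and $R_c>0$,

$$G(s)=\frac{g_1(R_cCs+1)}{LC(1+R_c/R)s^2+(L/R+R_cC)s+1},\qquad \gamma=\frac{R}{R_cC(R+R_c)}>0 .$$

The same conclusion holds, with $T_0$ depending on $R_c$.

**Example 3** With $R_c=0$ in Example 2, Theorem 2 applies with $\beta=g_1/(LC)$ and $a=1/(RC)$. By (12),

$$\frac{k_g}{H(d)}\sim\frac{4\,\kappa(d)^{2/3}}{d^2+D^2}\Big(\frac{RC}T\Big)^{2/3}.$$

Numerical evaluation of (11) gives $\kappa(\frac12)\approx0.052$, so the coefficient of $(RC/T)^{2/3}$ is about $1.1$ at $d=\frac12$. To leading order the period doubling boundary is independent of the load, whereas the ramp $k_g$ grows as $R^{2/3}$.

## VII. CONCLUSIONS

For loops of relative degree one satisfying (A1), (A2) and $\gamma>0$, with $k=O(T)$ and $T$ small, the harmonic balance condition describes global stability exactly, including the bifurcation point itself. For the stable second-order loop without a zero, saturation of the duty cycle sustains subharmonics at ramps far above the period doubling value. The ramp beyond which they disappear is asymptotic to $\Gamma(d)T^{4/3}$.

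The proofs do not give a numerical bound on how small $T$ must be. For $\gamma\le0$, the global boundary is located only to within $O(T^2)$. The stability of the coexisting orbits has not been determined.
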